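# A Linear Round Lower Bound for Lasserre SDP Relaxations of 3-Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Lasserre (sum-of-squares) hierarchy can tell 3-colorable graphs from graphs that have no large independent set.

Schoenebeck, Trevisan and Tulsiani prove that a linear number of rounds of LS+ leave an integrality gap of $7/6-\varepsilon$ for Vertex Cover, and Schoenebeck extends this to the Lasserre hierarchy. Tulsiani proves linear round lower bounds for coloring, with a gap that grows only when the number of promised colors does.

We prove that for every $\delta>0$ and all large $N$ there is an $N$-vertex graph of degree $O_\delta(1)$, with no independent set of more than $\delta N$ vertices, that $c_\delta N$ rounds of the Lasserre hierarchy accept as 3-colorable. Here $c_\delta>0$ depends only on $\delta$. The bound persists when the relaxation must also have an integer-valued solution inside its support. It holds with any fixed non-bipartite graph in place of the triangle, and for a class of hypergraph coloring problems. A gap of $2-\varepsilon$ for Vertex Cover after $\Omega_\varepsilon(N)$ rounds is a corollary.

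## 1 Introduction

Lasserre [Las01] describes a sequence of semidefinite relaxations of a 0/1 program. On $N$ variables, the relaxation after $\ell$ rounds has size $N^{O(\ell)}$, and it is exact when $\ell=N$. It is at least as tight as the LS+ method of Lovász and Schrijver [LS91, Lau03]. A lower bound of $\Omega(N)$ rounds says that the hierarchy needs, up to a constant factor, as many rounds to approximate a problem as to solve it exactly.

Schoenebeck, Trevisan and Tulsiani [STT06] prove such a bound for LS+ and Vertex Cover, with gap $7/6-\varepsilon$. They apply a linear-size reduction to an expanding system of linear equations. Schoenebeck [Sch08] obtains the same gap in the Lasserre hierarchy, and Pelleriti and Pokutta [PP26] obtain it for all semidefinite formulations of subexponential size. Tulsiani [Tul09] proves a gap of $1.36$ for $N^{\Omega(1)}$ Lasserre rounds. For $k$-uniform hypergraphs, Alekhnovich, Arora and Tourlakis [AAT05] prove a gap of $k-1-\varepsilon$ for linearly many rounds of LS+. Ghazi and Lee [GL15] do the same for Lasserre when $k-1$ is a prime power.

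A more demanding question is whether a relaxation can be made to accept a graph with no large independent set as *perfectly* 3-colorable. Karger, Motwani and Sudan [KMS98] and Feige, Langberg and Schechtman [FLS04] show that the basic semidefinite program can. The Frankl–Rödl graphs, which are the standard examples, do not withstand the higher levels [KOTZ14]. For linearly many rounds, Tulsiani [Tul09] gives graphs that are accepted as $q$-colorable and have chromatic number $\Omega(2^{q/2}/q^2)$, which says nothing about $q=3$.

Lower bounds for 3 colors against any constant are known for other relaxations. Atserias and Dalmau [AD22] treat local consistency, and Chan and Ng [CN25] treat hierarchies that combine linear programs with equations over the integers. Ciardo and Živný [CZ24] treat the basic semidefinite program combined with such equations.

Recent preprints of OpenAI prove that it is NP-hard to distinguish 3-colorable graphs from graphs of independence ratio $\delta$ [Ope26a], and to approximate Vertex Cover within $2-\varepsilon$ [Ope26b]. Reductions that increase the size polynomially, however, do not preserve linear round lower bounds. We know of no earlier result excluding that $o(N)$ Lasserre rounds distinguish 3-colorable graphs from graphs of chromatic number 100.

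### Our Result

We prove that for every $\delta>0$ there are bounded-degree graphs of independence ratio at most $\delta$, and hence of chromatic number at least $1/\delta$, that $\Omega_\delta(N)$ Lasserre rounds accept as 3-colorable. The same holds for homomorphisms to any fixed non-bipartite graph. This is a dichotomy, because for a bipartite target the first round already forces independence ratio at least $1/2$.

Both statements are cases of Theorem 8. That theorem also covers rainbow colorings of $k$-uniform hypergraphs with $k-1$ colors ($k\ge3$) and strong colorings with $k+1$ colors. It implies a gap of $k-\varepsilon$ for Vertex Cover in $k$-uniform hypergraphs after $\Omega_{k,\varepsilon}(N)$ rounds. Our instances are obtained by the probabilistic method, and the constant in the number of rounds is extremely small.

As in [STT06], we start from an expanding linear system and apply a linear-size reduction. The main new ingredient is the starting system, which we call a *tower*. It is a multilayered label cover instance in the spirit of [DGKR05]. It has bounded degree, arbitrarily many layers and arbitrarily small soundness, and it survives linearly many rounds. The closest construction we know is the quasi-linear multilayered PCP of Karthik and Minzer [KM26]. We pass from expansion to a Lasserre solution as Grigoriev [Gri01] and Schoenebeck [Sch08] do. The use of two characteristics to obtain integer solutions goes back to Berkholz and Grohe [BG17].

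To the best of our knowledge, the plan of the reduction is that of [Ope26a], and we do not claim it. The plan is to superpose circle-valued functions from many layers with geometrically distributed amplitudes, extract short lists of labels with Austin's junta theorem, and align those lists with the layers. We prove all that we need of it, for arbitrary rotations and with an explicit distribution on the layers. The junta theorem is the only nonelementary result used in the proof of Theorem 8.

## 2 The Lasserre Method

### 2.1 Definitions

A *constraint system* consists of variables with finite domains and constraints on sets of variables.

**Definition 1** *A* level-$\ell$ solution *of a constraint system is a family of probability distributions $\mu_S$, one for each set $S$ of at most $2\ell$ variables, such that:*

1. *$\mu_S$ is supported on assignments to $S$ that satisfy all constraints contained in $S$.*
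2. *If $T\subseteq S$, then $\mu_T$ is the marginal of $\mu_S$.*
3. *The following matrix is positive semidefinite. It is indexed by pairs $(S,\alpha)$, where $|S|\le\ell$ and $\alpha$ is an assignment to $S$. Its entry at $(S,\alpha),(T,\beta)$ is the probability under $\mu_{S\cup T}$ of agreeing with both $\alpha$ and $\beta$.*

*The solution is* reinforced *if there are also integer-valued functions $z_S$ on the assignments to $S$ that sum to $1$, satisfy condition 2, and vanish wherever $\mu_S$ does. Negative values are allowed.*

For constraints of bounded arity, conditions 1–3 describe the usual Lasserre relaxation, up to an additive constant in the level. Reinforcement is the level-$\ell$ form of the integer step in [BGWZ20, CZ24]. A convex combination of solutions is again a solution.

### 2.2 Local Reductions

Solutions can be carried through local reductions, as in [Tul09].

**Lemma 2** *Let $\Psi,\Psi'$ be constraint systems. Suppose that each variable $u$ of $\Psi'$ is given a value as a function of a set $D(u)$ of at most $C$ variables of $\Psi$. Suppose that each constraint of $\Psi'$, on variables $u_1,\dots,u_k$, holds whenever all constraints of $\Psi$ inside $\bigcup_iD(u_i)$ hold. If $\Psi$ has a reinforced level-$C\ell$ solution, then $\Psi'$ has a reinforced level-$\ell$ solution.*

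PROOF: Put $D(S)=\bigcup_{u\in S}D(u)$, and let $\mu'_S,z'_S$ be the images of $\mu_{D(S)},z_{D(S)}$. Conditions 1 and 2, integrality, and the inclusion of supports are preserved. The indicator of $(S,\alpha)$ is a sum of indicators of assignments to $D(S)$. So the new matrix has the form $P^{\mathsf T}MP$, where $M$ is the old one. $\square$

### 2.3 Coloring Problems

The edges of a $k$-uniform hypergraph are ordered $k$-tuples of distinct vertices, where $k\ge2$. A set of vertices is *independent* if it contains no edge. The *shift* of $(c_0,\dots,c_{k-1})$ is $(c_1,\dots,c_{k-1},c_0)$.

**Definition 3** *A* template *is a relation $R\subseteq\Sigma^k$, on a finite set $\Sigma$ of colors, that is closed under the shift. The $R$-coloring problem on a hypergraph asks for colors such that every edge receives a tuple in $R$. The template is* rotatable *if some tuple of $R$ can be turned into its shift by changing one entry at a time without leaving $R$.*

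For example, proper 3-coloring is rotatable, by the sequence $(1,2),(3,2),(3,1),(2,1)$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|y\|$ be the distance from $y\in\mathbb T$ to $0$.

**Claim 4** *If $R$ is rotatable, then there are $0<\eta\le1/(2k)$ and $f:\mathbb T\to\Sigma$ with the following property. If $\|y_i-y-i/k\|<\eta$ for some $y$ and all $0\le i<k$, then $(f(y_0),\dots,f(y_{k-1}))\in R$.*

PROOF: Let $c^0,\dots,c^L$, with $L\geq1$, lead from a tuple to its shift. Extend this sequence to all integers $s$ by letting $c^{s+L}$ be the shift of $c^s$. The sequence lies in $R$ and has period $kL$, and consecutive terms differ in at most one entry.

Put $f(y)=c_0^{\lfloor kLy\rfloor}$, so that $f(y+i/k)=c_i^{\lfloor kLy\rfloor}$, and put $\eta=1/(2kL)$. The $k$ numbers $y_i-i/k$ lie in an arc of length less than $1/(kL)$. Hence there is an $s$ with $f(y_i)\in\{c^s_i,c^{s+1}_i\}$ for all $i$. The tuple therefore equals $c^s$ or $c^{s+1}$. $\square$

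## 3 Overview of Our Result

A *tower* of height $r$ is a directed multigraph with layers $V_0,\dots,V_r$. For $j\ge1$, every vertex of $V_j$ has $Q$ arcs into $V_{j-1}$, and all vertices of $V_{j-1}$ have the same in-degree. Layer $j$ has a finite label set $\Lambda_j$, and each arc $e$ leaving it carries a map $\pi_e:\Lambda_j\to\Lambda_{j-1}$. We regard the tower as a constraint system with one label $a_v$ for each vertex. An arc $e$ from $v$ to $u$ imposes the constraint $a_u=\pi_e(a_v)$.

A *random chain* starts at a uniform $v_r\in V_r$ and follows uniform outgoing arcs through $v_{r-1},\dots,v_0$. Each $v_j$ is uniform in its layer. We write $\pi_{j,i}:\Lambda_j\to\Lambda_i$ for the composition of the maps along the chain.

**Definition 5** *A tower is* $\gamma$-sound *if the following holds for every $1\le j\le r$. Choose any labels $a(v)\in\Lambda_j$ for the vertices $v\in V_j$, and any labels $\beta(P)\in\Lambda_0$ for the paths $P$ from $V_{j-1}$ to $V_0$. Then*
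$$\Pr\big[\pi_{j,0}(a(v_j))=\beta(P)\big]\le\gamma,$$
*where $P$ is the part of the random chain from $v_{j-1}$ down.*

**Lemma 6 (Towers)** *For all $r\ge1$ and $\gamma>0$ there are $Q$, label sets $\Lambda_0,\dots,\Lambda_r$, and $c>0$ such that the following holds. For every large $n$ there is a $\gamma$-sound tower with $|V_j|=Q^{rj}n$ that has a reinforced solution of level $\lfloor cn\rfloor$.*

A *point* of a tower is a pair $z=(v,x)$, where $v\in V_j$ for some $j$ and $x:\Lambda_j\to\mathbb T$. For $y\in\mathbb T$, the point $z+y$ is obtained by adding $y$ to every value of $x$. A function $F$ from points to $[0,1]$ is *$\zeta$-regular* if
$$|F(v,x)-F(v,x')|\le\max_a\|x(a)-x'(a)\|$$
for every vertex $v$, and
$$|F(u,x)-F(v,x\circ\pi_e)|\le\zeta$$
for every arc $e$ from $v$ to $u$.

If the tower had a satisfying labeling, then evaluating $x$ at the label of $v$ would give regular functions that detect rotations. On a sound tower there are none.

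**Lemma 7 (Rotations)** *For every $0<\sigma<1$ there are $r$ and $\gamma,\zeta>0$ such that the following holds. Every $\gamma$-sound tower of height $r$ has a distribution $\nu$ on points $(v,x)$, with $v$ uniform in $V_r$, such that*
$$\mathbb E_{z\sim\nu}\,|F(z+y)-F(z)|^2\le\sigma$$
*for every $\zeta$-regular $F$ and every $y\in\mathbb T$.*

We prove Lemma 6 in Section 4 and Lemma 7 in Section 5. Together they give the lower bound.

**Theorem 8** *For every rotatable template $R\subseteq\Sigma^k$ and every $0<\delta<1$ there are $\Delta,c>0$ such that, for all large $N$, some $k$-uniform hypergraph on $N$ vertices has the following properties.*

- *Its maximum degree is at most $\Delta$.*
- *It has no independent set of more than $\delta N$ vertices.*
- *Its $R$-coloring problem has a reinforced solution of level $\lfloor cN\rfloor$.*

PROOF: Take $\eta,f$ from Claim 4 and put $\sigma=\delta\eta^2/(16k)$. Take $r,\gamma,\zeta$ from Lemma 7, a tower from Lemma 6, and its distribution $\nu$. All constants below are independent of $n$.

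*The hypergraph.* We allow two kinds of moves between points. A move from $(v,x)$ to $(v,x')$ costs $\max_a\|x(a)-x'(a)\|$. For an arc $e$ from $v$ to $u$, a move in either direction between $(u,x)$ and $(v,x\circ\pi_e)$ costs $\zeta$. Let $\operatorname{dist}$ be the infimum of the total cost of a sequence of moves.

Partition $\mathbb T^{\Lambda_r}$ into a constant number $C$ of cells of diameter at most $\eta/2$, and fix a representative of each cell. Let $M=\lceil4C/\delta\rceil$, and let $\nu_v$ be the law of $x$ given $v$ under $\nu$. For each $v\in V_r$ we create $M+C$ hypergraph vertices, each located at a point $(v,x)$ with $x$ a representative. We distribute them so that every cell $E$ receives at least $M\nu_v(E)$ of them. Thus $N=(M+C)|V_r|$.

A tuple $(u_0,\dots,u_{k-1})$ is an edge if there is a point $z$ with
$$\operatorname{dist}(u_i,\;z+i/k)<\eta\qquad\text{for all }i. \tag{1}$$

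Let $D(u)$ be the ball of radius $\eta/\zeta$ in the tower, ignoring directions, around the tower vertex of $u$. The tower has bounded degree, so $D(u)$ has bounded size. A sequence of moves from $u$ of cost less than $\eta$ stays in $D(u)$. The balls of the vertices of an edge therefore intersect, and so the hypergraph has bounded degree.

*The solution.* Given labels $a_v$, call $x(a_v)$ the *phase* of the point $(v,x)$. Color each hypergraph vertex by applying $f$ to its phase.

Consider an edge as in (1), and labels that satisfy all arcs inside $\bigcup_iD(u_i)$. Within this set, a move of the first kind changes the phase by at most its cost, and a move of the second kind preserves the phase. So the phase of $u_i$ is at distance less than $\eta$ from $y+i/k$, where $y$ is the phase of $z$. By Claim 4, the edge receives a tuple in $R$. Lemmas 2 and 6 now give a reinforced solution of level $\Omega(n)=\Omega(N)$.

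For large $n$, the solution of the tower shows that such labels exist for each edge. Since $2\eta\le1/k$, the resulting $k$ phases are distinct. Hence the vertices of an edge are distinct, as required.

*Independent sets.* Let $U$ be a set of at least $\delta N$ vertices. Let $p$ be the total $\nu$-measure of the sets $\{v\}\times E$, with $E$ a cell, that contain a vertex of $U$. The remaining such sets contain at least $M(1-p)|V_r|$ vertices, so $|U|\le(Mp+C)|V_r|$. It follows that $p\ge\delta-C/M\ge3\delta/4$.

The function $F(z)=\max\{0,\eta-\operatorname{dist}(z,U)\}$ is $\zeta$-regular, and $F(z)\ge\eta/2$ with probability at least $p$. By Lemma 7, for each $i$,
$$\Pr\big[\,|F(z+i/k)-F(z)|\ge\eta/2\,\big]\le4\sigma/\eta^2=\delta/(4k).$$
So some $z$ has $F(z+i/k)>0$ for all $i$. By (1), $U$ contains an edge.

The value of $N$ above is a fixed multiple of $n$. For other values, carry out the construction with $\delta/2$ and add a bounded number of isolated vertices. $\square$

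**Corollary 9** *Let $H$ be a fixed non-bipartite graph and let $\delta>0$. For all large $N$ there is an $N$-vertex graph, of degree $O_{H,\delta}(1)$ and independence ratio at most $\delta$, whose homomorphism problem to $H$ has a reinforced solution of level $\Omega_{H,\delta}(N)$.*

PROOF: Let $h_0,h_1,\dots$ run periodically around an odd cycle of $H$, of length $g$. The sequence $(h_0,h_1),(h_2,h_1),(h_2,h_3),\dots$ reaches $(h_1,h_0)$ after $g$ steps. So the edge relation of $H$ is rotatable. $\square$

If $H$ is bipartite, record the side of each color as a sign. A level-1 solution then gives unit vectors that are opposite across every edge, so the input graph is bipartite.

**Corollary 10** *Fix $k\geq2$. The conclusion of Theorem 8 holds for the following problems:*

1. *coloring with $k-1$ colors so that every edge sees all of them, if $k\ge3$;*
2. *coloring with $k+1$ colors so that no edge repeats a color.*

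*Moreover, for every $\varepsilon>0$, Vertex Cover in $k$-uniform hypergraphs has integrality gap at least $k-\varepsilon$ after $\Omega_{k,\varepsilon}(N)$ Lasserre rounds.*

PROOF: Let $R_L$ consist of the tuples over $\mathbb Z_{kL}$ for which all the numbers $c_i-iL$ lie in $\{s,s+1\}$ for some $s$. This relation is closed under the shift. To see that it is rotatable, start from $(0,L,\dots,(k-1)L)$ and add 1 to each entry in turn, $L$ times over. The entries of a tuple in $R_L$ go once around $\mathbb Z_{kL}$, with gaps between $L-1$ and $L+1$.

For the first problem, take $L=k-1$ and group the colors into $k-1$ arcs of $L+1$ residues. For the second, take $L=k+1$ and group them into $k+1$ arcs of $L-1$ residues. In both cases apply Theorem 8 and Lemma 2.

For Vertex Cover, note that any arc of $L+1$ residues meets every tuple of $R_L$. Select the vertices colored in a uniformly random such arc. This gives a solution of value $(L+1)N/(kL)$, while every cover has at least $(1-\delta)N$ vertices. Take $L$ large and $\delta$ small. $\square$

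## 4 The Tower

### 4.1 The Construction

Let $Q$ be large and let $|V_j|=Q^{rj}n$. The arcs leaving a vertex are indexed by *slots* $s\in[Q]$. For each $j\geq1$ and each slot, the heads of the arcs are given by a $Q^r$-to-one map $V_j\to V_{j-1}$.

For $p\in\{2,3\}$, let $\mathbb K_p$ be a field of characteristic $p$ whose order is between $Q$ and $3Q$. Identify the slots with distinct elements of each field. The label set is the disjoint union
$$\Lambda_j=\mathbb K_2^{3^j}\sqcup\mathbb K_3^{3^j}.$$
Write a label in $\mathbb K_p^{3^j}$ as a triple $(a^0,a^1,a^2)$ of elements of $\mathbb K_p^{3^{j-1}}$. An arc $e$ with slot $s$ has an *offset* $b_{e,p}\in\mathbb K_p^{3^{j-1}}$ for each $p$, and its map is
$$\pi_e(a)=a^0+sa^1+s^2a^2+b_{e,p}.$$
Thus a label is a vector-valued quadratic polynomial, and the labels below it are its values plus offsets.

Put $\kappa=1/(18r)$. The next two claims are proved by union bounds in the Appendix.

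**Claim 11** *There is a $c_0=c_0(r,Q)>0$ such that, for large $n$, the arcs can be chosen so that any $h\le c_0n$ of them touch at least $(1-\kappa)h$ vertices.*

**Claim 12** *If $Q$ is large enough in terms of $r$ and $\gamma$, then for large $n$ and any choice of arcs, the offsets can be chosen so that the tower is $\gamma$-sound.*

We fix such arcs and offsets. It remains to construct the solution.

### 4.2 Expansion

Fix $p$, write $\mathbb K=\mathbb K_p$, and allow only labels over $\mathbb K$. The constraints are now linear equations. A *combination* $y$ assigns to each arc $e$ a linear form $y_e$ on the labels of its head. It yields the equation
$$\sum_{e:\,v\to u}y_e\big(a_u-a_v^0-s_ea_v^1-s_e^2a_v^2\big)=\sum_ey_e(b_{e,p}).$$
Denote the linear form on the left by $\partial y$. Let $|y|$ be the number of arcs with $y_e\neq0$. For a linear form $\varphi$ in the labels, let $|\varphi|$ be the number of vertices on which it depends.

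**Lemma 13** *If $|y|\le c_0n$, then $|\partial y|\ge\kappa|y|$.*

PROOF: Consider the subgraph formed by the $h=|y|$ arcs with $y_e\ne0$. Degrees refer to this subgraph. Let $W$ be its vertex set, and let $Z\subseteq W$ be the set of vertices on which $\partial y$ depends.

A vertex whose only arc is incoming belongs to $Z$. So does a vertex with no incoming arc and at most three outgoing arcs, because the values of a quadratic polynomial at three distinct slots can be chosen freely. Hence a vertex of $W\setminus Z$ either has degree at least 3, or has degree 2 and an incoming arc. Let $W_2$ be the set of vertices of the latter kind, and let $X$ be the sum of the degrees in $W\setminus W_2$.

From a vertex of $W_2$, follow incoming arcs upward until reaching $W\setminus W_2$. This must happen, since the top layer has no incoming arcs. Given the last arc of this walk, the way back down is forced, and it has at most $r$ steps. So $|W_2|\le rX$, and
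$$2h=X+2|W_2|\le3rX.$$

On the other hand, $\deg w-2\ge\frac13\deg w$ when $\deg w\ge3$, and $\deg w-2\ge\frac13\deg w-2$ always. By Claim 11,
$$2\kappa h\ \ge\ 2h-2|W|\ =\sum_{w\in W\setminus W_2}(\deg w-2)\ \ge\ \frac X3-2|Z|\ \ge\ \frac{2h}{9r}-2|Z|.$$
This gives $|Z|\ge\kappa h$. $\square$

### 4.3 The Reinforced Solution

Let $\ell=\lfloor\kappa c_0n/4\rfloor$. Call a form $\varphi$ with $|\varphi|\le2\ell$ *derivable* if $\varphi=\partial y$ for some $y$ with $|y|\le c_0n$.

By Lemma 13, such a $y$ in fact has $|y|\le c_0n/2$. Applying the lemma to a difference shows that $y$ is unique. Let $b(\varphi)$ be the right-hand side of its equation. Adding combinations shows the following:

$(*)$ If $\varphi,\varphi'$ are derivable and $|\varphi+\varphi'|\le2\ell$, then $\varphi+\varphi'$ is derivable and $b(\varphi+\varphi')=b(\varphi)+b(\varphi')$.

For $|S|\le2\ell$, the derivable forms supported on $S$ are therefore a vector space on which $b$ is linear. Let $\mu^{(p)}_S$ be uniform on the nonempty affine space of labelings of $S$ that satisfy $\varphi(a)=b(\varphi)$ for all these forms. The equations of the arcs inside $S$ are among them, so condition 1 of Definition 1 holds.

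Fix a nontrivial additive character $\psi$ of $\mathbb K$. For every form $\varphi$ supported on $S$,
$$\mathbb E_{a\sim\mu^{(p)}_S}\,\psi(\varphi(a))=\begin{cases}\psi(b(\varphi))&\text{if $\varphi$ is derivable,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
These expectations determine $\mu_S^{(p)}$ and do not depend on $S$. This proves condition 2.

For condition 3, index a matrix by the forms with $|\varphi|\le\ell$, and let its $(\varphi,\varphi')$ entry be the value of (2) at $\varphi-\varphi'$. By $(*)$, derivability of $\varphi-\varphi'$ is an equivalence relation. Entries between different classes vanish. Within the class of $\varphi_0$, the entry is
$$\psi(b(\varphi-\varphi_0))\cdot\overline{\psi(b(\varphi'-\varphi_0))}.$$
So this matrix is positive semidefinite. The indicator of an assignment to at most $\ell$ vertices is a linear combination of the functions $\psi\circ\varphi$ supported on those vertices, and condition 3 follows.

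Finally, we use both characteristics. Every nonzero probability in $\mu^{(p)}$ is a power of $1/p$. Choose $E$ so that $p^E\mu^{(p)}_S$ is integer-valued for both $p$ and all $S$. Choose integers $g_2,g_3$ with $g_22^E+g_33^E=1$. Then
$$\mu_S=\tfrac12\big(\mu_S^{(2)}+\mu_S^{(3)}\big),\qquad z_S=g_22^E\mu_S^{(2)}+g_33^E\mu_S^{(3)}$$
is a reinforced level-$\ell$ solution. This proves Lemma 6.

## 5 Invariance Under Rotations

### 5.1 Some Intuition

A sample from $\nu$ will be a sum of random functions on several layers of a chain, each multiplied by a random amplitude between 0 and 1. A regular function $F$ essentially reads only a few labels of such a sum.

Soundness prevents two groups of layers, one entirely above the other, from choosing consistent labels. This lets us attribute each label that $F$ reads to one layer of nonzero amplitude, its *leader*. A function that detects rotations must then single out a few influential leaders.

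A leader remains influential when its amplitude is lowered by one small step. We arrange that such a step makes the sample much more likely. Since every sample has few influential leaders, most samples can have none.

The precise meaning of reading few labels is given by the following theorem.

**Theorem 14 (Austin [Aus16])** *For every $\varepsilon>0$ there is an integer $\Gamma(\varepsilon)\ge1$ such that, in every dimension $q$, each function $[0,1]^q\to\mathbb R$ that is 1-Lipschitz for the $\ell_\infty$ metric is within $\varepsilon$ in $L^2$ of a function of at most $\Gamma(\varepsilon)$ coordinates.*

The range of such a function has length at most 1, so approximation in probability, in $L^1$ and in $L^2$ are equivalent here. The theorem also applies to functions on $\mathbb T^q$, by viewing them as functions on $[0,1]^q$.

### 5.2 Leaders

We need random increasing sequences whose subsequences look alike. Such sequences appear in [JSC16], and the Appendix contains a proof.

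**Claim 15** *For all $q\ge1$ and $\xi>0$ there are $r$ and random integers $1\le X_1<\dots<X_q\le r$ such that any two subsequences of the same length have laws within $\xi$ in total variation.*

Consider sets $A(I)\subseteq\Lambda$, indexed by the nonempty $I\subseteq[r]$ with $|I|\le d$. Call the family *separated* if $A(I)\cap A(J)=\emptyset$ whenever $\max I<\min J$. For a sequence $B_1<\dots<B_d$ and $S\subseteq[d]$, write $B_S=\{B_i:i\in S\}$. A *leader map* is a function $\operatorname{lead}:\Lambda\to[d]$ such that
$$a\in A(B_S)\ \Longrightarrow\ \operatorname{lead}(a)\in S\qquad\text{for all nonempty }S\subseteq[d].$$

**Lemma 16** *For all $d,K$ and $\varepsilon>0$ there are $r$ and a random sequence $B_1<\dots<B_d$ in $[r]$ such that every fixed separated family of sets of size at most $K$ has a leader map with probability at least $1-\varepsilon$.*

PROOF: Choose an integer $T$ and $\xi>0$ with $d2^d(K/T+\xi)\le\varepsilon$. Take the sequence of Claim 15 with $q=3d+2T$, and put $B_i=X_{3i-1}$. The *window* of $i$ is the open interval $(X_{3i-2},X_{3i})$. The windows are disjoint.

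For each $a$ that occurs in the family, let
$$\rho(a)=\min\{\max I:a\in A(I)\}.$$
This does not depend on the random sequence. By separation,
$$\min J\le\rho(a)\le\max J\qquad\text{whenever }a\in A(J).\tag{3}$$

Fix $S$ and two consecutive elements $i<i'$ of $S$. Consider the event that $\rho(A(B_S))$ meets the interval $[X_{3i},X_{3i'-2}]$. This is a property of a subsequence of length $|S|+2$, in which two adjacent terms give the interval and the other terms give the argument of $A$.

Now choose $T$ subsequences of this shape that share the other $|S|$ terms and have pairwise disjoint intervals. There is room for them because $q\ge|S|+2T$. At most $K$ of them can have the property at once, so one has it with probability at most $K/T$. By Claim 15, our event has probability at most $K/T+\xi$.

With probability at least $1-\varepsilon$, none of these events occurs. In that case (3) shows that, for every $S$ and every $a\in A(B_S)$, the number $\rho(a)$ lies in the window of an element of $S$. Let $\operatorname{lead}(a)$ be the index of the window containing $\rho(a)$, and let it be 1 if there is no such window. $\square$

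### 5.3 The Distribution

Given $\sigma$, we set
$$\varepsilon=\frac{\sigma}{13},\qquad\tau=\frac{\varepsilon}{\sqrt{\Gamma(\varepsilon)}},\qquad m=\Big\lceil\frac2\tau\Big\rceil,\qquad\lambda=\frac{\varepsilon}{\Gamma(\tau/4)}.$$
A random *amplitude* takes the value $h/m$, for $0\le h\le m$, with probability proportional to $\lambda^h$. Call a vector of amplitudes *full* if some entry is 1. Choose $d$ so that $d$ independent amplitudes form a full vector with probability at least $1-\varepsilon$. Put
$$\varepsilon_1=\frac\tau2\sqrt{\frac\varepsilon d},\qquad K=m^d\,\Gamma(\varepsilon_1/d).$$
Take $r$ and $B$ from Lemma 16, and put $\gamma=\varepsilon/(4^rK^2)$ and $\zeta=\varepsilon_1/r$. None of these parameters depends on the label sets.

To sample from $\nu$, choose independently:

- a random chain;
- the sequence $B$;
- independent amplitudes $t=(t_1,\dots,t_d)$;
- uniform $\theta_j\in[0,1]^{\Lambda_j}$ for all layers $j$.

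The sample is the point $(v_r,x_{t,\theta})$, where
$$x_{t,\theta}=\sum_{i=1}^dt_i\,\big(\theta_{B_i}\circ\pi_{r,B_i}\big)\pmod 1.$$

For the rest of the section, fix a $\gamma$-sound tower and a $\zeta$-regular function $F$.

### 5.4 The Lists

Fix a chain. Let $I\subseteq[r]$ be nonempty with $|I|\le d$, let $h=\max I$, and let $w\in\{1/m,\dots,1\}^I$. The function
$$(\theta_j)_{j\in I}\ \longmapsto\ F\Big(v_h,\ \sum_{j\in I}w_j\,(\theta_j\circ\pi_{h,j})\Big)$$
is $d$-Lipschitz for $\ell_\infty$. By Theorem 14, it is within $\varepsilon_1$ in $L^2$ of a function $g_{I,w}$ of at most $\Gamma(\varepsilon_1/d)$ coordinates $\theta_j(a)$. The displayed function is determined by $I$, $w$, and the part of the chain between layers $\max I$ and $\min I$. We choose $g_{I,w}$ and its coordinates using only these data.

Let $A(I)\subseteq\Lambda_0$ consist of the labels $\pi_{j,0}(a)$, over all $w$ and all chosen coordinates $\theta_j(a)$ of $g_{I,w}$. Then $|A(I)|\le K$.

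**Claim 17** *With probability at least $1-2\varepsilon$ over the chain and $B$, the family $A$ has a leader map.*

PROOF: Suppose that $\max I<\min J=j$. The set $A(J)$ is the image under $\pi_{j,0}$ of a list of at most $K$ labels in $\Lambda_j$, and this list is determined by the chain from $v_r$ to $v_j$. The set $A(I)$ is determined by the chain from $v_{j-1}$ down.

Order both lists, pad them to length $K$, and fix a position in each. Given $v_j$, the upper part of the chain is independent of the rest. So we may fix, for each $v_j$, the upper part that makes a match most likely. By Definition 5, the two positions give the same element of $\Lambda_0$ with probability at most $\gamma$.

Summing over positions and over $I,J$, the family fails to be separated with probability at most $4^rK^2\gamma=\varepsilon$. The family is independent of $B$, so Lemma 16 applies. $\square$

### 5.5 Influences

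Fix a chain and a sequence $B$ for which a leader map exists, and fix such a map. For $\omega\in\mathbb T^d$, let
$$H_{t,\theta}(\omega)=F\Big(v_r,\ a\mapsto x_{t,\theta}(a)+\omega_{\operatorname{lead}(\pi_{r,0}(a))}\Big).$$
This function is 1-Lipschitz in $\omega$ for $\ell_\infty$. Let $\operatorname{Inf}_i(t,\theta)$ be its distance in $L^2(\mathbb T^d)$ from the functions that do not depend on $\omega_i$.

Suppose that $t$ is full, and let $j$ be a layer of amplitude 1. Let $\theta^\omega$ be obtained from $\theta$ by adding $\omega_{\operatorname{lead}(\pi_{j,0}(a))}$ to each coordinate $\theta_j(a)$, modulo 1. Then
$$H_{t,\theta}(\omega)=F(v_r,x_{t,\theta^\omega}),\quad\text{and $\theta^\omega$ is uniform for each fixed $\omega$.}\tag{4}$$

**Claim 18** *For every full $t$,*
$$\Pr_\theta\big[\exists i:\ t_i=0\text{ and }\operatorname{Inf}_i(t,\theta)\ge\tau\big]\le\varepsilon.$$

PROOF: Let $S$ be the support of $t$. Let $g=g_{B_S,w}$, where $w$ lists the nonzero amplitudes. Moving a point from layer $\max B_S$ up the chain to layer $r$ changes $F$ by at most $r\zeta=\varepsilon_1$. So (4) gives
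$$\mathbb E_{\theta,\omega}\,|H_{t,\theta}(\omega)-g(\theta^\omega)|^2\le4\varepsilon_1^2.$$

Each coordinate read by $g$ projects into $A(B_S)$, so its leader belongs to $S$. Hence $g(\theta^\omega)$ does not depend on $\omega_i$ when $i\notin S$. For these $i$ we get $\mathbb E_\theta\operatorname{Inf}_i^2\le4\varepsilon_1^2$. By Markov's inequality and a union bound, the probability in the claim is at most $4d\varepsilon_1^2/\tau^2=\varepsilon$. $\square$

**Claim 19** *For every $\theta$,*
$$\Pr_t\big[\exists i:\ t_i>0\text{ and }\operatorname{Inf}_i(t,\theta)\ge\tau\big]\le\varepsilon.$$

PROOF: For every $t$, Theorem 14 approximates $H_{t,\theta}$ within $\tau/4$ by a function of $\Gamma(\tau/4)$ coordinates. So at most $\Gamma(\tau/4)$ indices have influence at least $\tau/2$.

Lowering a positive $t_i$ by $1/m$ changes $H_{t,\theta}$ by at most $1/m\le\tau/2$ everywhere, and so changes $\operatorname{Inf}_i$ by at most $\tau/2$. For fixed $i$ this operation is injective, and it divides the probability of $t$ by $\lambda$. Therefore
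$$\sum_i\Pr_t[t_i>0,\ \operatorname{Inf}_i\ge\tau]\ \le\ \lambda\sum_i\Pr_t[\operatorname{Inf}_i\ge\tau/2]\ \le\ \lambda\,\Gamma(\tau/4)=\varepsilon.\qquad\square$$

### 5.6 Putting Everything Together

Suppose that all influences of $H=H_{t,\theta}$ are below $\tau$. By Theorem 14, $H$ is within $\varepsilon$ of its conditional expectation $\bar H$ on some set of at most $\Gamma(\varepsilon)$ coordinates. Conditional expectation does not increase influences. The Efron–Stein inequality bounds the variance by the sum of the squared influences, so
$$\operatorname{Var}H=\|H-\bar H\|_2^2+\operatorname{Var}\bar H\le\varepsilon^2+\Gamma(\varepsilon)\tau^2=2\varepsilon^2.$$
For any $y\in\mathbb T$, it follows that
$$\mathbb E_\omega\,|H(\omega+y\mathbf 1)-H(\omega)|^2\le4\operatorname{Var}H\le8\varepsilon^2.\tag{5}$$

Adding $y$ to every coordinate of $\omega$ rotates the argument of $F$ by $y$. For full $t$, the change of variables in (4) therefore gives
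$$\mathbb E_\theta\,|F(v_r,x_{t,\theta}+y)-F(v_r,x_{t,\theta})|^2=\mathbb E_\theta\,\mathbb E_\omega\,|H_{t,\theta}(\omega+y\mathbf 1)-H_{t,\theta}(\omega)|^2 .$$

It remains to account for the exceptional cases. There is no leader map with probability at most $2\varepsilon$, and $t$ is not full with probability at most $\varepsilon$. By Claims 18 and 19, the remaining cases in which some influence reaches $\tau$ have probability at most $2\varepsilon$. We bound the squared difference by 1 in all these cases, and use (5) otherwise. This gives
$$\mathbb E_{z\sim\nu}|F(z+y)-F(z)|^2\le5\varepsilon+8\varepsilon^2\le\sigma,$$
which proves Lemma 7.

## A Appendix: Proofs of Claims 11, 12 and 15

**Proof of Claim 11.** Choose the $Q^r$-to-one maps independently and uniformly. After at most $n/2$ arcs have been revealed, a further arc leaving $V_j$ lands in a given set of $w$ vertices with probability at most
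$$\frac{wQ^r}{|V_j|-n/2}\le\frac{2w}n.$$

Suppose that $h\le n/2$ arcs touch fewer than $(1-\kappa)h$ vertices. Then they lie inside a set of $w=\lfloor(1-\kappa)h\rfloor\ge1$ vertices. The tower has at most $C_1n$ vertices, and a set of $w$ vertices has at most $Qw$ outgoing arcs. The probability that such arcs exist is therefore at most
$$\Big(\frac{3C_1n}w\Big)^w2^{Qw}\Big(\frac{2w}n\Big)^h\ \le\ C_2^h\Big(\frac wn\Big)^{h-w}\ \le\ \Big(C_2\Big(\frac hn\Big)^\kappa\Big)^h,$$
where $C_1,C_2$ depend only on $r$ and $Q$. Choose $c_0\le1/2$ with $C_2c_0^\kappa\le1/4$. The sum over $1\le h\le c_0n$ is at most $1/3$. $\square$

**Proof of Claim 12.** Choose the offsets independently and uniformly. Fix $j$, the offsets of the arcs leaving lower layers, and labels $a(\cdot),\beta(\cdot)$ as in Definition 5.

For an arc $e$ from $v\in V_j$ to $u$, let $Y_e$ be the fraction of paths $P$ from $u$ to $V_0$ that carry $\pi_e(a(v))$ to $\beta(P)$. The probability in Definition 5 is the average of these $Q|V_j|$ independent variables, each of which lies in $[0,1]$.

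If $a(v)$ is a label over $\mathbb K_p$, then $\pi_e(a(v))$ is uniform in $\mathbb K_p^{3^{j-1}}$. Each path maps this space onto $\mathbb K_p$ by an affine map, so $\mathbb EY_e\le1/Q$. For $Q\ge2/\gamma$, Hoeffding's inequality shows that the average exceeds $\gamma$ with probability at most $\exp(-\gamma^2Q|V_j|/2)$.

There are $Q^{j-1}|V_{j-1}|\le|V_j|$ paths $P$, and hence at most $|\Lambda_r|^{2|V_j|}$ choices of $a$ and $\beta$. Since $|\Lambda_r|\le2(3Q)^{3^r}$, we have $2\ln|\Lambda_r|\le\gamma^2Q/4$ for large $Q$. The total failure probability is then at most $r\exp(-\gamma^2Qn/4)$, which is below 1 for large $n$. $\square$

**Proof of Claim 15.** We use induction on $q$. The case $q=1$ is trivial. Let $Y_1<\dots<Y_{q-1}$ be a random sequence in $[r']$ that satisfies the claim with error $\xi/2$, and let $W\ge\max\{2,4q^2/\xi\}$ be an integer.

Given $Y$, choose independently $X_1$ uniform in $[W^{r'+1}]$ and $G_i$ uniform in $[W^{Y_i}]$. Put $X_{i+1}=X_i+G_i$. All terms are at most $r=qW^{r'+1}$.

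A subsequence with indices $i_1<\dots<i_s$ is described by its first term and its consecutive differences. Given $Y$, these are independent. The difference that ends at index $i$ is $G_{i-1}$ plus an independent quantity of size at most $qW^{Y_{i-1}-1}$. Its law is therefore within $q/W$ of the uniform law on $[W^{Y_{i-1}}]$. In the same way, the law of the first term is within $q/W$ of the uniform law on $[W^{r'+1}]$.

So the law of the subsequence is within $q^2/W$ of the result of applying a randomized map, which depends only on $s$, to $(Y_{i_2-1},\dots,Y_{i_s-1})$. Two subsequences of length $s$ are therefore within $\xi/2+2q^2/W\le\xi$ of each other. $\square$
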